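\documentclass{article}
\usepackage[margin=1.5in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\risk}{\mathrm{risk}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Chaining Without Concentration:\\
Short Proofs for Multilevel Entropic Regularization of Neural Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the multilevel mutual information bound of Asadi and Abbe for neural nets, with the same constant. Each layer is handled by the Cauchy--Schwarz inequality, Taylor's formula for $x\log x$, and $\log x\leq x-1$. No concentration inequality is involved, and as a result the bound holds for inputs that have only a finite second moment. The excess risk bound follows from the same computation. We also reduce the optimality of the Marginalize-Tilt algorithm to one telescoping product of densities, with no use of the chain rule of relative entropy or of R\'enyi divergences.
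\end{abstract}

\section{Introduction}
We give an elementary proof of the main theorem of Asadi and Abbe \cite[Theorem 1]{AA}. It bounds the generalization error of a neural net by a weighted sum of the terms $\sqrt{I(S;W_1,\dots,W_k)/n}$, where $S$ is a training set of size $n$ and $W_1,\dots,W_k$ are the first $k$ layers. The original proof changes one layer at a time, which writes the error as a sum of \emph{links}. It then shows, by the Azuma--Hoeffding inequality, that the errors form a subgaussian process. Each link is bounded by the mutual information theorem of Xu and Raginsky \cite{XR}, followed by the data processing inequality.

We keep the links and the deterministic estimate of their size, and replace the whole probabilistic argument. The mean of a link compares two laws: that of the weights together with a random training example, and that of the weights together with a fresh example. The example has the same distribution under both laws, so the link has the same second moment bound under every mixture of them. Applying Cauchy--Schwarz along these mixtures gives exactly the required constant (Section \ref{sec:prelim}). There is no exponential moment to estimate and no parameter to optimize. Concentration is not hidden in this argument, since the proof applies unchanged to nets whose links are not subgaussian (Example \ref{ex}).

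We also prove the other two theorems in the main text of \cite{AA}, and keep their numbering. The excess risk bound is in Section \ref{sec:gen}. Section \ref{sec:MT} shows that the Marginalize-Tilt (MT) algorithm finds the unique minimizer of a multilevel relative entropy. The proof in \cite{AA} rewrites that objective level by level, alternating the chain rule with an identity for R\'enyi divergences. We instead check a single pointwise identity for the output of the algorithm.

\paragraph{Further related literature}
Mutual information bounds originate in \cite{RZ,XR} and were combined with chaining in \cite{AAV}; general frameworks for chained bounds are given in \cite{CSDD,CR}. The ingredients of our Lemma \ref{lem:moment} have precedents. The joint law of the output and one random training example is studied in \cite{Ala,ABWR}, and individual examples are used in \cite{BZV,RBTS}. For bounded links, the mutual information form of the lemma can be assembled from these works, by way of total variation, Pinsker's inequality, convexity and the chain rule of mutual information. Our proof bypasses these intermediate results. It applies directly to the link the Taylor and Cauchy--Schwarz device known from proofs of weighted Pinsker inequalities \cite{BV}, and then compares with a product density, as in the usual proof that entropy is subadditive. Lugosi and Neu \cite[Corollary 4]{LN} showed that a second moment of the envelope of the centered loss can replace subgaussianity. Their proof tracks a convex potential along ghost samples, and has $4$ under the square root where Theorem \ref{thm:gen} requires $2$.

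The MT algorithm was extended in \cite{AA2,As}. Identities of the form (\ref{eq:pyth}) below are due to Asadi \cite[Theorem 7 and Section 6]{As}, whose method is an induction with the chain rule; our contribution there is only the direct proof. Certifying a minimizer through its density is the classical approach to information projections \cite{Cs}.

\paragraph{Notation}
Logarithms are natural and all functions are measurable. We write $D(P\|Q)=\E_P[\log(\mathrm{d}P/\mathrm{d}Q)]$, which is $\infty$ unless $P\ll Q$, and $I(S;U)=D(P_{US}\|P_U\times P_S)$. An example is a pair $z=(x,y)$ with $x\in\mathbb{R}^m$. The training set $S=(Z_1,\dots,Z_n)$ has law $P_S=\mu^{\otimes n}$, and a learning algorithm is a kernel $P_{W|S}$. For a loss $\ell\geq0$, put
\[
L_\mu(w)\triangleq\int\ell(w,z)\dd\mu(z),\qquad L_S(w)\triangleq\frac1n\sum_{i=1}^n\ell(w,Z_i),
\]
and $\gen(w)\triangleq L_\mu(w)-L_S(w)$. As is implicit in \cite{AA}, the risks $L_\mu(w)$ are finite. Let $\gen(\mu,P_{W|S})\triangleq\E[\gen(W)]$ and $\risk(\mu,P_{W|S})\triangleq\E[L_\mu(W)]$. The Euclidean and spectral norms are $|\cdot|_2$ and $\|\cdot\|_2$.

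\section{Preliminary: A second moment bound}\label{sec:prelim}
The following lemma is the only probabilistic step in the generalization bound.

\begin{lemma}\label{lem:moment}
Let $U$ be jointly distributed with $S$. Assume that $|g(u,z)|\leq G(z)$ for all $u,z$, and that $\int G^2\dd\mu\leq c^2$ with $0<c<\infty$. Then, for every distribution $Q$ on the range of $U$,
\[
\left|\E\left[\int g(U,z)\dd\mu(z)-\frac1n\sum_{i=1}^n g(U,Z_i)\right]\right|
\leq c\sqrt{\frac{2D(P_{US}\|Q\times P_S)}{n}}.
\]
For $Q=P_U$, the relative entropy is $I(S;U)$.
\end{lemma}
\noindent{\it Proof outline.} Let $p$ be the joint density of $U$ and a random training example with respect to $P_U\times\mu$. Cauchy--Schwarz with the weight $1-t+tp$, averaged over $t$, bounds the square of the left side by $2c^2\int p\log p$. Since $\prod_i p(u,z_i)$ is again a density, $n\int p\log p$ is at most the relative entropy. The complete proof is in Appendix \ref{app:tools}.

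\section{Multilevel regularization}\label{sec:reg}
We recall the model of \cite{AA}. Fix nonzero reference matrices $M_1,\dots,M_d$ of compatible sizes and radii $\alpha_1,\dots,\alpha_d>0$. The weights $w=(w_1,\dots,w_d)$ range over $\W=\W_1\times\dots\times\W_d$, where
\[
\W_k\triangleq\{w_k:\|w_k-M_k\|_2\leq\alpha_k\|M_k\|_2\}.
\]
The net computes $h_w(x)\triangleq\phi_o(w_d\,\phi(\cdots\phi(w_1x)\cdots))$. Here $\phi$ is $1$-Lipschitz with $\phi(0)=0$, and $\phi_o$ is soft-max or the identity. For some $L>0$, all $w,w'\in\W$ and all examples $z=(x,y)$, the loss satisfies
\[
|\ell(w,z)-\ell(w',z)|\leq L|h_w(x)-h_{w'}(x)|_2.
\]
In \cite{AA}, every input satisfies $|x|_2\leq R$ for a given $R>0$. We need only the weaker condition
\begin{equation}\label{eq:R}
\int|x|_2^2\dd\mu(x,y)\leq R^2.
\end{equation}
Define
\[
M\triangleq\prod_{j=1}^d\|M_j\|_2,\qquad
\beta_k\triangleq\alpha_k\exp\Big(\sum_{i<k}\alpha_i\Big),\qquad
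C\triangleq LMR\sqrt2,
\]
and let $w^{(k)}\triangleq(w_1,\dots,w_k,M_{k+1},\dots,M_d)$ for $0\leq k\leq d$. The size of the links is controlled by \cite[Lemma 1]{AA}, which we restate here and prove in Appendix \ref{app:gen}.

\begin{lemma}\label{lem:link}
For all $w\in\W$, $x\in\mathbb{R}^m$ and $1\leq k\leq d$,
\[
|h_{w^{(k)}}(x)-h_{w^{(k-1)}}(x)|_2\leq\beta_kM|x|_2.
\]
\end{lemma}

\section{Generalization and excess risk bounds}\label{sec:gen}
Write $U_k\triangleq(W_1,\dots,W_k)$. The main theorem is the following.

\begin{theorem}\label{thm:gen}
In the setting of Section \ref{sec:reg}, every learning algorithm satisfies
\[
|\gen(\mu,P_{W|S})|\leq\frac{LMR\sqrt2}{\sqrt n}\sum_{k=1}^d\beta_k\sqrt{I(S;W_1,\dots,W_k)}.
\]
The bound also holds with the $k$th mutual information replaced by $D(P_{U_kS}\|Q^{(k)}\times P_S)$, for any priors $Q^{(k)}$ on $\W_1\times\dots\times\W_k$.
\end{theorem}
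\noindent{\it Proof outline.} Apply Lemma \ref{lem:moment} to each link $\ell(w^{(k)},z)-\ell(w^{(k-1)},z)$, with $G(z)=L\beta_kM|x|_2$, and add. The complete proof is in Appendix \ref{app:gen}.

\begin{example}\label{ex}\normalfont
Take scalar layers with $M_k=1$, identity activations and $\ell(w,z)=|h_w(x)-y|$. Let $y=0$, and let $x$ have density $3x^{-4}$ on $[1,\infty)$. If $|w_1|\neq1$, then $\gen(w^{(1)})-\gen(w^{(0)})$ is a nonzero multiple of the centered sample mean of the inputs. It has no finite third moment, so it is not subgaussian. Theorem \ref{thm:gen} still applies, with $L=M=1$ and $R=\sqrt3$.
\end{example}

Now fix priors $Q^{(k)}$ and numbers $\gamma_k>0$, and set $a_k\triangleq C\beta_k\gamma_k/\sqrt n$. Multilevel entropic regularization chooses the algorithm $P^\star_{W|S}$ that minimizes
\begin{equation}\label{eq:obj}
\E[L_S(W)]+\sum_{k=1}^d a_k\int D\big(P_{U_k|S=s}\,\big\|\,Q^{(k)}\big)\dd P_S(s).
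\end{equation}

\begin{theorem}\label{thm:excess}
Let the algorithms take values in a discrete subset of $\W$, on which $\widehat w$ minimizes $L_\mu$. Then
\[
\risk(\mu,P^\star_{W|S})\leq L_\mu(\widehat w)+\frac{C}{\sqrt n}\sum_{k=1}^d\beta_k\left(\gamma_k\log\frac{1}{Q^{(k)}(\widehat w_1,\dots,\widehat w_k)}+\frac1{4\gamma_k}\right).
\]
\end{theorem}
This is also proved in Appendix \ref{app:gen}.

\section{The Marginalize-Tilt (MT) algorithm}\label{sec:MT}
This section is independent of Theorems \ref{thm:gen} and \ref{thm:excess}. Let $X_1,\dots,X_d$ take values in standard Borel spaces, so that conditional distributions exist. Write $P_k$ for the marginal of a distribution $P$ on its first $k$ coordinates. Given $a_k>0$ and distributions $R^{(k)}$ of $(X_1,\dots,X_k)$, the problem is to minimize
\[
F(P)\triangleq\sum_{k=1}^d a_kD\big(P_k\,\big\|\,R^{(k)}\big).
\]
For a fixed training set $s$, the objective (\ref{eq:obj}) has this form up to an additive constant, with $R^{(k)}=Q^{(k)}$ for $k<d$ and $R^{(d)}\propto e^{-L_s/a_d}Q^{(d)}$.

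Put $A_k\triangleq a_k+\dots+a_d$. The MT algorithm of \cite{AA} starts from $S^{(d)}=R^{(d)}$ and performs two steps for $k=d-1,\dots,1$:
\begin{enumerate}
\item \emph{Marginalize.} Form $S^{(k+1)}_k$. Let $m_k$ and $r_k$ be the densities of $S^{(k+1)}_k$ and $R^{(k)}$ with respect to a common dominating measure.
\item \emph{Tilt.} Let $S^{(k)}$ be the distribution with density
\begin{equation}\label{eq:tilt}
s_k=N_k^{-1}\,r_k^{a_k/A_k}\,m_k^{A_{k+1}/A_k},
\end{equation}
where $N_k$ is the normalizing constant.
\end{enumerate}
Neither $S^{(k)}$ nor $N_k$ depends on the dominating measure. The algorithm is defined when every $N_k$ is positive, and it returns
\[
P^\star=S^{(1)}_{X_1}S^{(2)}_{X_2|X_1}\cdots S^{(d)}_{X_d|X_1\dots X_{d-1}}.
\]

\begin{theorem}\label{thm:MT}
The output $P^\star$ is the unique minimizer of $F$. More precisely, with $\kappa\triangleq-\sum_{k<d}A_k\log N_k$, every $P$ satisfies
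\begin{equation}\label{eq:pyth}
F(P)=\kappa+\sum_{k=1}^d a_kD(P_k\|P^\star_k).
\end{equation}
\end{theorem}
\noindent{\it Proof outline.} If $p_k$ is the density of $P^\star_k$, then $\prod_kp_k^{a_k}$ telescopes to $e^\kappa\prod_kr_k^{a_k}$. Taking logarithms gives (\ref{eq:pyth}). The complete proof is in Appendix \ref{app:MT}, where we also note that the algorithm is undefined only if $F\equiv\infty$.

\appendix
\section{Information-theoretic tools}\label{app:tools}
We use one classical fact about relative entropy.

\begin{lemma}[Gibbs' inequality]\label{lem:gibbs}
If $D(P\|Q)<\infty$ and $q\geq0$ satisfies $\int q\dd Q=1$, then $\E_P[\log q]\leq D(P\|Q)$. Moreover, $D(P\|Q)\geq0$, with equality only if $P=Q$.
\end{lemma}
\begin{proof}
Let $f=\mathrm{d}P/\mathrm{d}Q$. We have $\log q-\log f\leq q/f-1$ almost surely under $P$, and $\E_P[q/f]\leq1$. This proves the first claim. The choice $q=1$ shows that $\log f$ has an integrable negative part whenever $P\ll Q$, and that $D(P\|Q)\geq0$. Equality forces $f=1$ almost surely under $P$, so that $P\leq Q$ and hence $P=Q$.
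\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:moment}]
We may assume that $K\triangleq D(P_{US}\|Q\times P_S)$ is finite. Let $J$ be uniform on $\{1,\dots,n\}$ and independent of $(U,S)$. Then $(U,Z_J)$ has a density with respect to $Q\times\mu$. Normalizing it in $z$ gives a density $p$ of $(U,Z_J)$ with respect to $\pi\triangleq P_U\times\mu$, such that $\int p(u,z)\dd\mu(z)=1$ for all $u$. (On the $P_U$-null set where the normalizer is $0$ or $\infty$, take $p(u,\cdot)=1$.) The expectation to be bounded is
\[
\Delta=\int g\,(1-p)\dd\pi.
\]
For $0\leq t<1$, the measure $(1-t+tp)\,\pi$ has second marginal $\mu$, because both $\pi$ and $p\,\pi$ do. The integral of $g^2$ against it is therefore at most $c^2$, and Cauchy--Schwarz gives
\begin{equation}\label{eq:CS}
\frac{\Delta^2}{c^2}\leq\int\frac{(p-1)^2}{1-t+tp}\dd\pi.
\end{equation}
Taylor's formula for $x\log x$ at $x=1$ reads, for every $p\geq0$,
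\[
p\log p-p+1=\int_0^1(1-t)\,\frac{(p-1)^2}{1-t+tp}\dd t.
\]
Multiply (\ref{eq:CS}) by $1-t$ and integrate over $t$. Since $\int p\dd\pi=1$, we get
\[
\frac{\Delta^2}{2c^2}\leq\int p\log p\dd\pi=\E[\log p(U,Z_J)]=\frac1n\,\E\Big[\log\prod_{i=1}^np(U,Z_i)\Big]\leq\frac Kn.
\]
The last step is Lemma \ref{lem:gibbs}, as $\prod_ip(u,z_i)$ integrates to $1$ against $Q\times\mu^{\otimes n}$. The expectations are well defined because $p\log p$ is bounded below.
\end{proof}

\section{Proofs of the generalization and excess risk bounds}\label{app:gen}
\begin{proof}[Proof of Lemma \ref{lem:link}]
The two nets feed the same vector $v$ into layer $k$. Since $\|w_i\|_2\leq(1+\alpha_i)\|M_i\|_2$, we have $|v|_2\leq|x|_2\prod_{i<k}e^{\alpha_i}\|M_i\|_2$. Layer $k$ creates the difference $|(w_k-M_k)v|_2\leq\alpha_k\|M_k\|_2|v|_2$. The rest of the net is common to both and is $\prod_{i>k}\|M_i\|_2$-Lipschitz. Multiplying these bounds gives the claim. Here soft-max is $1$-Lipschitz because its Jacobian at the output $\sigma$ is the covariance matrix $\mathrm{diag}(\sigma)-\sigma\sigma^{\top}$, which lies between $0$ and the identity.
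\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
The link $g_k\triangleq\ell(w^{(k)},z)-\ell(w^{(k-1)},z)$ depends only on $(w_1,\dots,w_k)$ and $z$, and $|g_k|\leq L\beta_kM|x|_2$ by Lemma \ref{lem:link}. The weights $W^{(0)}=(M_1,\dots,M_d)$ are deterministic, so $\E[\gen(W^{(0)})]=0$. As $W^{(d)}=W$, telescoping gives
\[
\gen(\mu,P_{W|S})=\sum_{k=1}^d\E\left[\int g_k(U_k,z)\dd\mu(z)-\frac1n\sum_{i=1}^ng_k(U_k,Z_i)\right].
\]
By (\ref{eq:R}), Lemma \ref{lem:moment} applies to the $k$th term with $c=L\beta_kMR$. The choices $Q=P_{U_k}$ and $Q=Q^{(k)}$ give the two assertions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:excess}]
The $k$th integral in (\ref{eq:obj}) equals $D(P_{U_kS}\|Q^{(k)}\times P_S)$, since both are the mean of $\log\big(P_{U_k|S}(U_k|S)/Q^{(k)}(U_k)\big)$. By Theorem \ref{thm:gen} and $\sqrt x\leq\gamma_kx+1/(4\gamma_k)$, the risk of any algorithm is at most (\ref{eq:obj}) plus $\frac C{\sqrt n}\sum_k\beta_k/(4\gamma_k)$. As in \cite{AA}, we conclude by bounding the minimum of (\ref{eq:obj}) by its value for the algorithm that always returns $\widehat w$.
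\end{proof}

\section{Proof of the optimality of the MT algorithm}\label{app:MT}
\begin{proof}[Proof of Theorem \ref{thm:MT}]
Extend each $R^{(k)}$ to all $d$ coordinates by fixing the missing ones, and let $\nu$ be the average of these extensions. Take all densities at level $k$ with respect to $\nu_k$, and regard them as functions on the full space. Set $m_0=m_d=N_d=1$, $A_{d+1}=0$ and $s_d=r_d$, so that (\ref{eq:tilt}) also holds for $k=d$.

The $j$th conditional distribution in $P^\star$ has density $s_j/m_{j-1}$ with respect to that of $\nu$. Histories with $m_{j-1}=0$ are never reached, since $s_{j-1}=0$ there by (\ref{eq:tilt}); we set the ratio to $0$ on them. Thus $P^\star_k$ has density $p_k=\prod_{j\leq k}s_j/m_{j-1}$.

Let $E\triangleq\{r_1\cdots r_d>0\}$. Almost everywhere, $s_{k+1}>0$ implies that its marginal density $m_k$ is positive. Descending from $s_d=r_d$ through (\ref{eq:tilt}), we see that all $s_k$ and $m_k$ are positive $\nu$-almost everywhere on $E$. There we have
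\begin{equation}\label{eq:tel}
\prod_{k=1}^dp_k^{a_k}
=\prod_{j=1}^d\Big(\frac{s_j}{m_{j-1}}\Big)^{A_j}
=\prod_{j=1}^d\frac{s_j^{A_j}}{m_j^{A_{j+1}}}
=e^\kappa\prod_{j=1}^dr_j^{a_j}.
\end{equation}

If $P\not\ll\nu$ or $P(E)<1$, then both sides of (\ref{eq:pyth}) are infinite; for the second case, note that $r_k=0$ implies $p_k=0$. Otherwise, let $f_k$ be the density of $P_k$. By (\ref{eq:tel}), almost surely under $P$,
\[
\sum_{k=1}^da_k\log\frac{f_k}{r_k}=\kappa+\sum_{k=1}^da_k\log\frac{f_k}{p_k}.
\]
Each logarithm has an integrable negative part, so taking expectations gives (\ref{eq:pyth}). Hence $F(P^\star)=\kappa$, while for $P\neq P^\star$ Lemma \ref{lem:gibbs} gives $F(P)\geq\kappa+a_dD(P\|P^\star)>\kappa$.
\end{proof}

\begin{remark}\normalfont
If $F(P)<\infty$ for some $P$, then $\nu(E)>0$. The descent above then shows, one level at a time, that every $N_k$ is positive. So the algorithm is defined whenever $F$ is not identically infinite.
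\end{remark}

\end{document}
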